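# An Area Law for Learning to Schedule Submodular Inference Tasks over Correlated Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that schedules physical artificial intelligence (AI) agents for remote inference must decide whom to serve before it sees what their data is worth. Fading presents it with exponentially many scheduling problems, while each slot reveals one noisy utility value. In this paper, the worst-case number of slots needed to learn a constant-factor scheduler is determined up to polynomial factors. The unknown utility is assumed to be monotone and submodular, and to depend only on the scheduled agents and their states. The states of the $N$ agents take $m$ values each, are independent and identically distributed over time, and may be arbitrarily correlated across agents. The governing quantity is the *cut dimension* $D$, defined as one plus the largest $\chi^2$-information between the two sides of a cut in an ordering of the agents. If the channel law is known, $Dm\cdot\mathrm{poly}(N/\epsilon)$ slots suffice to come within $\epsilon$ of $1/12$ of the clairvoyant optimum under a per-slot bandwidth budget, and of $1/4$ under an average budget. This bound counts slots, not computation. Conversely, for any constant fraction, there are channel laws that require $D/\sqrt N$ slots. In the worst case over grid Markov fields with $N^{3/2}$ states per agent, the training time is therefore $\exp(\Theta(\sqrt N\log N))$. For states that form a Markov chain across agents, a second scheduler reaches $1/16$ with an unknown law, polynomial training, and $O(N)$ operations per slot.

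## I. Introduction

Robots and connected vehicles increasingly rely on an edge server to fuse their sensor data. The uplink can carry only some of this data before the inference deadline, so the base station (BS) must select the agents whose observations help the task most. Since observations overlap, the value of one agent depends on which others are served.

Singh, Saad, and Adjakplé [1] formulate this task as the maximization, in every slot, of the inference utility over the coalitions that the channel can support. They also identify the main obstacle: the utility is revealed only after transmission, and only for the coalition that was scheduled. Their solution is to learn an information value (IV) for each agent and to combine it with the current channel state. This raises a basic question. Can any quantity learned from past slots bring the BS close to the optimum, and how many slots does this take?

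With a fixed channel, the BS can spread the queries of an optimization algorithm over many slots. Under fading, the network state may never repeat, and each new instance must be solved with no queries at all. The instances are also spatially correlated, because one obstacle can shadow many agents. We show that the training time is controlled by the information that the channel states share across a boundary, even when their total entropy is far larger. Following the usage in physics [18], we call this an area law.

### A. Related Works

The schedulers in [1] and [2] use an online estimate of the Shapley value as the IV. The analysis in [1] bounds the distance between this estimate and a regression target that depends on the scheduler, while the achieved inference utility is evaluated by simulation. In [3], a scheduling metric is derived from a linear fusion model.

Bandit algorithms for submodular maximization learn from one utility value per round when the feasible family is fixed [4], [5]. Running one such algorithm for each channel state requires up to $m^N$ copies. The closest positive result is that of Foster and Rakhlin [6], who compete with a constant fraction of the per-round optimum under changing matroid constraints. They assume a regression oracle for the utility class. However, Balcan and Harvey [7] show that general submodular functions cannot be learned within a constant factor from polynomially many values under arbitrary distributions.

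For independent randomness, constant factors are usually obtained from the correlation gap [8] and contention resolution [9]. Extensions to Markov random fields [10], [11] and dependent items [12] concern states that are revealed sequentially, and their factors deteriorate as the dependence grows. Thus, the prior art fixes the feasible family, assumes a learnable utility, or loses a factor that depends on the strength of the correlation.

Our proofs use several known tools. These are tangent sequences [13], the resampling argument used for adaptivity gaps [14], truncated importance sampling [15], and virtual queues [16]. Our linear-time scheduler adapts Kuhnle's threshold rule [17]. Our converse applies the construction of [7] to polynomial designs [21].

### B. Contributions

Our main result bounds the training time for the scheduling problem of [1] under every channel law on a finite state space. Throughout, the slots are independent and identically distributed (i.i.d.), and the utility is monotone, submodular, and local (Assumptions 1 and 2).

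- We define an IV by conditioning an agent's marginal contribution on one side of a cut, and we evaluate it on a *resampled* channel state. For a known channel law, this yields $1/12$ of the optimum, up to $\epsilon$, after $Dm\cdot\mathrm{poly}(N/\epsilon)$ slots. The fraction is $1/4$ under an average budget. Neither constant depends on the correlation. The learner is not computationally efficient in general (Theorem 1).
- For states that form a Markov chain across agents, we obtain $1/16$ with $O(N)$ operations per slot. Neither the transition probabilities nor a mixing condition is needed (Theorem 2).
- We show that the linear dependence on $D$ is necessary in the worst case, up to a factor $\sqrt N$ (Theorem 3). This determines the order of the logarithm of the training time for grid Markov fields with $N^{3/2}$ states per agent (Corollary 2).

Section II gives the model, Section III the schedulers, and Section IV the converse and its consequences. Section V concludes, and the appendices contain the proofs.

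## II. System Model

### A. Communication Model

A BS serves agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with $M$ resource blocks (RBs) per slot. At the start of a slot, it observes a state $\theta=(\theta_1,\dots,\theta_N)\in\Sigma^N$, where $|\Sigma|=m$. The component $\theta_n$ contains the quantized channel of agent $n$ and may also contain a report such as the local IV of [1]. The state is i.i.d. across slots with law $p$. We use $p$ also for its marginals and conditionals.

The state $\theta_n$ determines how many RBs agent $n$ needs to meet its deadline. Let $c_n\in(0,1]$ be this number divided by $M$, and set $c_n=\infty$ if $M$ RBs are insufficient. A coalition $S$ is *feasible* if $c(S):=\sum_{n\in S}c_n\le1$.

After scheduling $S$, the BS observes a single number $Y\in[0,1]$. Given the history, the law of $Y$ depends only on $(\theta,S)$, and its mean is an unknown utility $U_\theta(S)$. We suppress $\theta$ and write $U(n\mid S)=U(S\cup\{n\})-U(S)$.

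**Assumption 1.** *For each $\theta$, the function $U:2^{\mathcal N}\to[0,1]$ is nondecreasing and submodular, and $U(\emptyset)=0$.*

**Assumption 2.** *The value $U(S)$ depends on $\theta$ only through $(\theta_n)_{n\in S}$.*

Assumption 1 allows any pattern of diminishing returns. It excludes complementary modalities and harmful fusion, both of which are discussed in [1]. Assumption 2 holds, for example, if $\theta$ consists of channel states that are independent of the sensed scene.

The benchmark is a clairvoyant BS that knows $U$:
$$
\mathrm{OPT}=\mathbb E\Big[\max_{S:\,c(S)\le1}U(S)\Big]. \tag{1}
$$
For an average budget, $\mathrm{OPT}_{\rm av}$ denotes the largest $\mathbb E[U(S)]$ over randomized policies with $\mathbb E[c(S)]\le1$.

A *$T$-slot learner* schedules for $T$ training slots and then fixes a randomized policy. Its *value* is the expected utility of this policy in a new slot, where the expectation includes the training.

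### B. Cut Dimension

Fix any ordering of the agents, such as their order along a road. Subscripts such as $<n$ and $\ge n$ restrict a vector or a set to the corresponding agents. Define
$$
D_n=\mathbb E\left[\frac{p(\theta)}{p(\theta_{<n})\,p(\theta_{\ge n})}\right],\qquad D=\max_n D_n. \tag{2}
$$
Here $D_1=1$, and $D_n-1$ is the $\chi^2$-information between $\theta_{<n}$ and $\theta_{\ge n}$.

**Proposition 1.**

1. *If $\theta_{<n}$ and $\theta_{\ge n}$ are conditionally independent given a variable with $\nu$ values, then $D_n\le\nu$.*
2. *If deleting $j$ coordinates of $\theta_{\ge n}$ makes it independent of $\theta_{<n}$, then $D_n\le m^j$.*
3. *Let $X$ be a nondegenerate Gaussian vector, and let each $\theta_i$ be a function of $X_i$ and independent local noise. Then $D_n\le\exp\big(2I(X_{<n};X_{\ge n})\big)$, with mutual information in nats.*

*Proof.* See Appendix A.

Independent states thus have $D=1$. A Markov chain has $D\le m$, however strong its correlations are. In both cases, the number of possible network states can be $m^N$.

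## III. IV-Aware Scheduling by Channel Resampling

### A. The Cut IV

The basic operation is a *pass* over the agents, which is computed at the BS and involves no transmission. Its inputs are $\theta$ and a bandwidth price $\Lambda\ge0$. The price may be random, but it takes at most $J$ values and its joint law with $\theta$ is known. Set
$$
u_n=(\theta_{\le n},\Lambda),\qquad v_n=(\theta_{\ge n},\Lambda).
$$
Agent $n$ is *admissible* if $c_n<\infty$ and $\Lambda c_n<1$. A pass uses learned tables $\hat\psi_1,\dots,\hat\psi_N$ to build a set $A$, divided into feasible blocks.

> **Algorithm 1: One pass**
>
> Start with $A=\emptyset$ and an empty current block $B$. For $n=1,\dots,N$:
>
> 1. Set $B_n=B$ if $c(B)+c_n\le1$, and $B_n=\emptyset$ otherwise.
> 2. Using fresh randomness, draw $\tilde v_n$ from the conditional law of $v_n$ given $u_n$.
> 3. If $n$ is admissible and $\hat\psi_n(\tilde v_n)>0$, add $n$ to $A$. Add it to $B$ if it fits. Otherwise, close $B$ and start the new block $B=\{n\}$.

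For $c_n<\infty$, let $G_n=U(n\mid B_n)$. Let $g_n=G_n-\Lambda c_n$ if $n$ is admissible, and $g_n=0$ otherwise, so that $|g_n|\le1$. The *cut IV* is
$$
\psi_n(v)=\mathbb E[g_n\mid v_n=v]. \tag{3}
$$
Like the Shapley value, it averages marginal contributions. However, it uses a single ordering and the coalitions that the scheduler itself forms.

The resampling in Step 2 is what makes (3) learnable. If the table were evaluated at the true $v_n$, each decision would depend on the later states, and later marginal contributions would depend on all of $\theta$. With resampling, $g_n$ is a function of $u_n$ and of randomness independent of $(\theta,\Lambda)$. Hence, $g_n$ and $v_n$ are related only through the information that crosses the cut.

The tables are trained in the order $n=1,\dots,N$, with $T_0$ slots each. In a slot for table $n$, the BS runs the pass far enough to obtain $B_n$. If $n$ is admissible, it draws a uniform sign $s$, schedules $B_n\cup\{n\}$ if $s=1$ and $B_n$ if $s=-1$, and records $Z=2sY-\Lambda c_n$. Otherwise, it stays idle and records $Z=0$. From the samples $(u^i,Z^i)$ of $(u_n,Z)$, it forms
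$$
\hat\psi_n(v)=\frac1{T_0}\sum_{i=1}^{T_0}Z^iL(u^i,v)\,\mathbf 1\{L(u^i,v)\le a\},\qquad
L(u,v)=\frac{\Pr(u_n=u,\,v_n=v)}{\Pr(u_n=u)\Pr(v_n=v)}. \tag{4}
$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, and fix the earlier tables. For $\delta\in(0,1)$, let $a=DmJ^2/\delta^4$ and $T_0=\lceil a/\delta^2\rceil$. Then $\mathbb E|\hat\psi_n(v_n)-\psi_n(v_n)|\le7\delta$, where the expectation is over the training samples and an independent $v_n$.*

*Proof.* See Appendix B.

Let $\Gamma=\sum_{n\in A}G_n$. This is the sum of the utilities of the blocks, so $\Gamma\ge U(A)$. The next lemma compares a pass with a competitor that may use the entire state.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. Fix the tables, and let $\Delta=\sum_n\mathbb E|\hat\psi_n(v_n)-\psi_n(v_n)|$. For every random set $O$ of finite-cost agents, jointly distributed with $(\theta,\Lambda)$,*
$$
\tfrac12\,\mathbb E[U(O)]\le2\,\mathbb E[\Gamma]+\mathbb E\big[\Lambda\,(c(O)-c(A))\big]+\Delta. \tag{5}
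$$

*Proof.* See Appendix C.

The proof loses a factor of two in replacing $O$ by a set whose $n$th decision uses only $v_n$. It loses another factor of two in comparing that set with the pass. Neither step depends on the channel law.

### B. Meeting the Bandwidth Budget

Under strong correlation, $c(A)$ need not concentrate, and the right price varies with the state. The BS therefore simulates $R$ passes within each slot, each with its own tables. Pass $r$ uses price $\Lambda_r$ and outputs $A_r$, where
$$
Q_1=0,\qquad \Lambda_r=\eta\lfloor Q_r\rfloor,\qquad Q_{r+1}=\max\{0,\;Q_r+c(A_r)-1\} \tag{6}
$$
for a step size $\eta>0$. The BS lists all the blocks produced, pads the list to a fixed length with empty sets, and schedules one entry uniformly at random.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $p$ is known. For each $\epsilon\in(0,1)$, there are learners with*
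$$
T=O\big(D\,m\,N^{16}\epsilon^{-10}\big) \tag{7}
$$
*training slots and the following guarantees.*

1. *Per-slot budget: every coalition scheduled during or after training is feasible, and the value is at least $\mathrm{OPT}/12-\epsilon$. If every finite cost equals $1/K$ for an integer $K$, the value is at least $\mathrm{OPT}/8-\epsilon$.*
2. *Average budget: the mean cost per slot is at most one during and after training, and the value is at least $\mathrm{OPT}_{\rm av}/4-\epsilon$.*

*Proof.* See Appendix D.

By Theorem 1, correlation affects how long the BS must train, but not the fraction of the optimum that it can secure. The BS never has to learn the utility function itself. The exponents in (7) are not optimized, and computing the conditional laws in Algorithm 1 and (4) may take exponential time.

### C. A Linear-Time Scheduler for Markov States

Suppose now that $\theta_1,\dots,\theta_N$ is a Markov chain, not necessarily homogeneous. Resampling is then unnecessary, and a running total can replace the price, as in [17]. The rule in [17] queries the true marginal gains. Ours uses only learned tables with values in $[0,1]$.

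> **Algorithm 2: Markov scheduler**
>
> 1. Set $W_0=0$ and $A=\emptyset$.
> 2. For $n=1,\dots,N$, look up $w_n=\hat\psi_n(\theta_n,W_{n-1})$. If $c_n<\infty$ and $w_n\ge c_nW_{n-1}$, add $n$ to $A$ and set $W_n=W_{n-1}+w_n$. Otherwise, set $W_n=W_{n-1}$.
> 3. Let $S_1$ be the longest feasible suffix of $A$. Let $S_2$ consist of the last agent of $A\setminus S_1$, or be empty if there is none.
> 4. Schedule $S_1$ or $S_2$ with equal probability.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\theta_1,\dots,\theta_N$ is a Markov chain with unknown law. For each $\epsilon\in(0,1)$, the tables of Algorithm 2 can be learned in $O(mN^5\epsilon^{-3})$ slots so that its value is at least $\mathrm{OPT}/16-\epsilon$. Every scheduled coalition is feasible, and each slot after training takes $O(N)$ operations.*

*Proof.* See Appendix E.

For such networks, one learned number per agent and slot is enough for a constant factor, which supports the architecture proposed in [1]. Here, this number depends on the agent's own state and on the value already collected.

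## IV. Converse Results and Analysis

### A. Necessity of the Cut Dimension

The following bound applies to every learner, including neural and neurosymbolic ones. A *grid Markov field* is a law on the $\sqrt N\times\sqrt N$ grid that is a product of nonnegative functions of single sites and of adjacent pairs.

**Theorem 3.** *Let $q$ be prime, let $1\le h<q$ be an integer, and let $N=q^2$. There is a law with $m=2$, costs in $\{1/q,\infty\}$, and $D\le q^h$ in every ordering, with the following property. For every learner with $T\le q^{h-1}$, some state-independent utility satisfying Assumption 1 has $\mathrm{OPT}=1$, while the learner's value is at most*
$$
6\,(h/q)^{1/4}. \tag{8}
$$
*This holds even if the learner knows $p$, observes noiseless utilities of arbitrary coalitions during training, and obeys only the average budget afterward. The same statement holds for a grid Markov field with $m=N^{3/2}$.*

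*Proof.* See Appendix F.

Any fixed fraction of the optimum therefore requires more than $D/\sqrt N$ slots on these laws, once $h/q$ is small enough. Thus, (7) is optimal in the worst case up to a polynomial factor. Taking $h=\lfloor\sqrt q\rfloor$ also shows that, without a bound on $D$, polynomial training can guarantee only an $O(N^{-1/16})$ fraction.

### B. Roads and Planar Networks

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $p$ is known, and the budget applies in every slot.*

1. *Let the agents lie on a line with spacing at least $d$. Let the shadowing be Gaussian with correlation $e^{-x/d_c}$ at distance $x$, as in [19], and let each state be a function of the local shadowing and independent local fading. Then $O\big((1+d_c/d)\,mN^{16}\epsilon^{-10}\big)$ slots suffice for value $\mathrm{OPT}/12-\epsilon$.*
2. *Let the agents form a square grid in which any two sets at $\ell_\infty$-distance greater than an integer $\ell\ge1$ have independent states. Then $O\big(m^{\ell^2+\ell+1}N^{16}\epsilon^{-10}\big)$ slots suffice for value $\mathrm{OPT}/24-\epsilon$.*

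**Corollary 2.** *Fix $0<\epsilon<\alpha\le1/12$, and let $N=q^2$ with $q$ prime. Let $T^*(N)$ be the least $T$ with the following property: for every known grid Markov field with $m\le N^{3/2}$, some $T$-slot learner obeys the per-slot budget and has value at least $\alpha\,\mathrm{OPT}-\epsilon$ for all utilities satisfying Assumptions 1 and 2. Then*
$$
\log T^*(N)=\Theta\big(\sqrt N\log N\big).
$$

*Proof.* See Appendix G for both corollaries.

Nearest-neighbor dependence along a road can always be handled with polynomial training. In the plane, it can force a training time that is exponential in the length of a boundary across the network. The hard fields in Theorem 3 carry information over long distances, and the second part of Corollary 1 shows that the obstruction disappears when dependence has a fixed finite range.

## V. Conclusion

We have studied how long a BS must train in order to compete with a clairvoyant scheduler for a monotone, submodular, and local inference utility. For known channel laws and i.i.d. slots, the worst-case answer is the cut dimension, up to polynomial factors. The upper bound uses an IV that is conditioned on one side of a cut and evaluated on a resampled state. For Markov states, we have also given a linear-time scheduler that needs no channel model. We have not determined the best constant, which for polynomial training cannot exceed $1-1/e$ even with a fixed channel [20]. Efficient computation for general laws, and utilities with complementary observations, also remain open.

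## Appendix A: Proof of Proposition 1

The $\chi^2$-information cannot increase when its two arguments pass through separate channels, by the data-processing inequality for the $\chi^2$-divergence.

In part 1, let $V$ be the conditioning variable. The pair $(\theta_{<n},\theta_{\ge n})$ is obtained in this way from $(V,V)$. For the latter pair, the expectation in (2) equals $\mathbb E[1/\Pr(V)]\le\nu$.

In part 2, write $x=\theta_{<n}$ and $\theta_{\ge n}=(y,z)$, where $y$ holds the deleted coordinates. Since $x$ and $z$ are independent, the ratio in (2) equals $p(y\mid x,z)/p(y\mid z)\le1/p(y\mid z)$. Its mean is at most $m^j$.

In part 3, invertible linear maps of $X_{<n}$ and $X_{\ge n}$ reduce them to independent Gaussian pairs with canonical correlations $\varrho_i$, together with independent unpaired coordinates. For one pair, the expectation in (2) is $(1-\varrho_i^2)^{-1}$ and the mutual information is $-\frac12\ln(1-\varrho_i^2)$. The first quantity multiplies over independent pairs and the second adds. Data processing completes the proof. ∎

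## Appendix B: Proof of Lemma 1

Since $\Pr(\Lambda\mid\theta)\le1$,
$$
L(u_n,v_n)\le\frac{p(\theta)}{p(\theta_{<n})p(\theta_{\ge n})}\cdot\frac1{p(\theta_n\mid\theta_{<n})}\cdot\frac1{\Pr(\Lambda\mid\theta_{\le n})}\cdot\frac1{\Pr(\Lambda\mid\theta_{\ge n})}.
$$
The four factors have means at most $D$, $m$, $J$, and $J$. Markov's inequality and a union bound give
$$
\Pr\big(L(u_n,v_n)>a\big)\le4\delta. \tag{9}
$$

Let $\bar g(u)=\mathbb E[g_n\mid u_n=u]$. By Algorithm 1 and Assumption 2, $g_n$ is a function of $u_n$ and of randomness independent of $(\theta,\Lambda)$. Thus, $g_n$ and $v_n$ are conditionally independent given $u_n$, and
$$
\psi_n(v)=\sum_u\Pr(u)\,L(u,v)\,\bar g(u).
$$
The training samples are i.i.d., with $\mathbb E[Z\mid u_n]=\bar g(u_n)$ and $|Z|\le3$. By (9), the absolute bias of (4), averaged over $v$, is at most
$$
\sum_{u,v}\Pr(u)\Pr(v)\,L(u,v)\,\mathbf 1\{L(u,v)>a\}\le4\delta.
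$$
Its variance, averaged over $v$, is at most
$$
\frac9{T_0}\sum_{u,v}\Pr(u)\Pr(v)\,L(u,v)^2\,\mathbf 1\{L(u,v)\le a\}\le\frac{9a}{T_0}\le9\delta^2.
$$
By the Cauchy–Schwarz inequality, the mean absolute error is at most $4\delta+3\delta$. ∎

## Appendix C: Proof of Lemma 2

*Step 1: Projecting the competitor.* Let $x_n=\Pr(n\in O\mid v_n)$. Take i.i.d. uniform variables $\xi_n$ on $[0,1]$, independent of everything else, and set $O'=\{n:\xi_n<x_n\}$. This set is used only in the analysis. Since $\Lambda$ and $c_n$ are functions of $v_n$, the set $O'$ contains only finite-cost agents, and
$$
\mathbb E[\Lambda c(O')]=\mathbb E[\Lambda c(O)]. \tag{10}
$$
By Assumption 1,
$$
U(O)\le U(O\cup O')\le U(O')+\sum_{n\in O}U(n\mid O'_{>n}).
$$
For $j>n$, the variable $v_j$ is a function of $v_n$. By Assumption 2, $U(n\mid O'_{>n})$ is therefore a function of $(v_n,\xi_{>n})$. Given these variables, the events $n\in O$ and $n\in O'$ both have probability $x_n$. Hence,
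$$
\mathbb E\sum_{n\in O}U(n\mid O'_{>n})=\mathbb E\sum_{n\in O'}U(n\mid O'_{>n})=\mathbb E[U(O')],
$$
where the last sum telescopes. It follows that
$$
\mathbb E[U(O)]\le2\,\mathbb E[U(O')]. \tag{11}
$$

*Step 2: Comparing net gains.* Condition on $u_n$ and on the randomness used by the pass before agent $n$. This determines $g_n$, and both $v_n$ and $\tilde v_n$ then have the conditional law of $v_n$ given $u_n$. Thus, $(g_n,\tilde v_n)$ and $(g_n,v_n)$ have the same law. Abbreviate $\psi_n(v_n)$ and $\hat\psi_n(v_n)$ by $\psi_n$ and $\hat\psi_n$. Since $g_n=0$ for inadmissible agents,
$$
\mathbb E[g_n\mathbf 1\{n\in A\}]=\mathbb E[\psi_n\mathbf 1\{\hat\psi_n>0\}]\ge\mathbb E[\max(\psi_n,0)]-\mathbb E|\hat\psi_n-\psi_n|.
$$
On the other hand,
$$
\mathbb E[g_n\mathbf 1\{n\in O'\}]=\mathbb E[g_nx_n]=\mathbb E[\psi_nx_n]\le\mathbb E[\max(\psi_n,0)].
$$
Summing over $n$ gives
$$
\mathbb E\sum_{n\in O'}g_n\le\mathbb E\sum_{n\in A}g_n+\Delta=\mathbb E[\Gamma-\Lambda c(A)]+\Delta. \tag{12}
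$$

*Step 3: Comparing utilities.* Every finite-cost agent satisfies $G_n\le g_n+\Lambda c_n$. This is an equality if $n$ is admissible, and otherwise follows from $G_n\le1\le\Lambda c_n$. Since $B_n\subseteq A_{<n}$, Assumption 1 gives
$$
U(O')\le U(A)+\sum_{n\in O'}G_n\le\Gamma+\sum_{n\in O'}g_n+\Lambda c(O').
$$
Taking expectations and applying (10)–(12) proves (5). ∎

## Appendix D: Proof of Theorem 1

Set
$$
\eta=\epsilon/N^2,\qquad J=\lceil2N^3/\epsilon\rceil,\qquad R=\lceil J/\epsilon\rceil,\qquad\delta=\epsilon/(7N).
$$

*The queue.* The following bounds hold for all tables and every outcome. If $\Lambda_r\ge N$, each admissible agent has cost below $1/N$, so the queue does not increase. If $\Lambda_r<N$, then $Q_r<N/\eta+1$, and the increase is at most $N-1$. Therefore, $Q_r<N/\eta+N\le J$ for all $r$, and each price takes at most $J$ values. Summing $Q_{r+1}\ge Q_r+c(A_r)-1$ gives
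$$
\sum_{r=1}^Rc(A_r)\le R+J. \tag{13}
$$
Also, $Q_{r+1}^2\le Q_r^2+2Q_r(c(A_r)-1)+N^2$, so $\sum_rQ_r(1-c(A_r))\le RN^2/2$. Replacing $Q_r$ by $\lfloor Q_r\rfloor$ changes each term by at most $N$. Since $N\ge2$,
$$
\sum_{r=1}^R\Lambda_r\,(1-c(A_r))\le\eta R\,(N^2/2+N)\le\epsilon R. \tag{14}
$$

*Training.* Train the passes in order. Running a pass requires no utility values. Hence, the joint law of $(\theta,\Lambda_r)$ is determined by $p$ and the earlier tables, and the BS can compute it without using any slots. Apply Lemma 1 to each table, conditionally on the earlier ones. The error $\Delta_r$ of pass $r$ then satisfies $\mathbb E[\Delta_r]\le\epsilon$. The number of slots is
$$
RNT_0=O\big(RN\cdot DmJ^2\delta^{-6}\big)=O\big(DmN^{16}\epsilon^{-10}\big).
$$
Every training coalition is feasible by the definition of $B_n$.

*Per-slot budget.* Let $O$ attain the maximum in (1), so that $c(O)\le1$. Apply Lemma 2 to each pass, sum over $r$, use (14), and average over the training. This gives
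$$
\sum_{r=1}^R\mathbb E[\Gamma_r]\ge R\,(\mathrm{OPT}/4-\epsilon). \tag{15}
$$
Any two consecutive blocks of a pass have total cost greater than one, so pass $r$ has at most $1+2c(A_r)$ blocks. By (13), there are at most $3R+2J$ blocks in total. Pad the list to exactly this length. A uniformly chosen entry is feasible, and its expected utility is
$$
\frac{\sum_r\mathbb E[\Gamma_r]}{3R+2J}\ge\frac{\mathrm{OPT}/4-\epsilon}{3+2\epsilon}\ge\frac{\mathrm{OPT}}{12}-\epsilon.
$$
If every finite cost is $1/K$, each closed block has cost exactly one. Pass $r$ then has at most $1+c(A_r)$ blocks, and a list of length $2R+J$ gives $\mathrm{OPT}/8-\epsilon$.

*Average budget.* Use one block per pass, so that $B_n=A_{<n}$ and $\Gamma=U(A)$. The proofs of Lemmas 1 and 2 are unchanged. In (6), replace $c(A_r)$ by its expectation given the tables. Each price is now a constant given the earlier tables, and (13) and (14) hold for these expected costs.

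Let $O$ attain $\mathrm{OPT}_{\rm av}$. Since the price is constant and $\mathbb E[c(O)]\le1$, Lemma 2 gives (15) with $\mathrm{OPT}_{\rm av}$ in place of $\mathrm{OPT}$. Choose uniformly among $A_1,\dots,A_R$ and $J$ empty sets. The expected cost is at most one by (13), and the value is at least
$$
\frac{\mathrm{OPT}_{\rm av}/4-\epsilon}{1+\epsilon}\ge\frac{\mathrm{OPT}_{\rm av}}4-2\epsilon.
$$
Each training coalition costs at most $N$, so following it with $N-1$ idle slots enforces the average budget. Lemma 1 now applies with a single price value, which saves a factor $J^2\ge N$. Thus, (7) still holds. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

For $c_n<\infty$, let $B_n$ be the longest suffix of $A_{<n}$ with $c(B_n)+c_n\le1$, and let $G_n=U(n\mid B_n)$. Set $G_n=0$ if $c_n=\infty$. Define
$$
z_n=(\theta_n,W_{n-1}),\qquad\psi_n(z)=\mathbb E[G_n\mid z_n=z],\qquad\Delta=\sum_n\mathbb E|w_n-\psi_n(z_n)|.
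$$
We first fix the tables and bound the expected utility $V$ of Algorithm 2.

*Calibration.* Let $\mathcal F_n$ be the $\sigma$-field generated by $(W_{n-1},\theta_{\ge n})$. Both $G_n$ and $W_{n-1}$ are functions of $\theta_{\le n}$, so the Markov property gives $\mathbb E[G_n\mid\mathcal F_n]=\psi_n(z_n)$. Consequently, any random set $X$ with $\{n\in X\}\in\mathcal F_n$ for all $n$ satisfies
$$
\Big|\mathbb E\sum_{n\in X}G_n-\mathbb E\sum_{n\in X}w_n\Big|\le\Delta. \tag{16}
$$
Note that $\mathcal F_n$ determines $A_{\ge n}$ and $W_N$.

*The scheduled set.* We have $n\in S_1\cup S_2$ exactly when $n\in A$ and $c(A_{>n})\le1$. Thus, (16) applies to $S_1\cup S_2$. For $n\in S_1$, the earlier members of $S_1$ lie in $B_n$. Assumption 1 then gives
$$
U(S_1)+U(S_2)\ge\sum_{n\in S_1\cup S_2}G_n.
$$
If $S_2=\emptyset$, then $\sum_{n\in S_1}w_n=W_N$. Otherwise, let $S_2=\{e\}$. The acceptance rule and $c(S_1\cup S_2)>1$ imply
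$$
W_N-W_{e-1}=\sum_{n\in S_1\cup S_2}w_n\ge W_{e-1}.
$$
In both cases, the sum is at least $W_N/2$. Hence,
$$
2V\ge\tfrac12\,\mathbb E[W_N]-\Delta. \tag{17}
$$

*The optimum.* For the analysis, construct $O'$ by scanning $n=N,\dots,1$ and adding $n$ whenever $c_n<\infty$ and $U(n\mid O'_{>n})\ge2c_nW_N$. By Assumption 2, $\{n\in O'\}\in\mathcal F_n$. Every feasible set $O$ satisfies
$$
U(O)\le U(O')+\sum_{n\in O\setminus O'}U(n\mid O'_{>n})\le U(O')+2W_N,
$$
and summing the accepted gains gives $2W_N\,c(O')\le U(O')$.

Since $B_n\subseteq A_{<n}$, we have $U(O')\le U(A\cup O')\le\sum_{n\in A\cup O'}G_n$. Moreover, $w_n\le c_nW_N$ for $n\in O'\setminus A$. Applying (16) to $A\cup O'$ gives
$$
\mathbb E[U(O')]\le\mathbb E[W_N+W_N\,c(O')]+\Delta\le\mathbb E[W_N]+\tfrac12\,\mathbb E[U(O')]+\Delta.
$$
Therefore, $\mathrm{OPT}\le4\,\mathbb E[W_N]+2\Delta$. Together with (17), this yields $\mathrm{OPT}\le16V+10\Delta$.

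*Training.* Restrict the table entries to multiples of $\eta=\epsilon/(2N)$. Then $z_n$ has at most $\nu=m(N/\eta+1)$ values. Train the tables in order, with $T_1$ slots each. For table $n$, schedule $B_n\cup\{n\}$ or $B_n$ according to a uniform sign $s$, and record $2sY$. If $c_n=\infty$, stay idle and record zero. For each $z$, average the records with $z_n=z$, clip to $[0,1]$, and round down to a multiple of $\eta$. Unvisited entries are set to zero.

Given $k$ visits to $z$, the mean squared error before rounding is at most $\min(1,4/k)\le5/(k+1)$. Since $k$ is binomial, $\mathbb E[1/(k+1)]\le1/(T_1\Pr(z))$. The mean absolute error of the table is thus at most
$$
\eta+\sum_z\sqrt{5\Pr(z)/T_1}\le\eta+\sqrt{5\nu/T_1}.
$$
Taking $T_1=\lceil5\nu/\eta^2\rceil$ gives $\mathbb E[\Delta]\le\epsilon$, with $NT_1=O(mN^5\epsilon^{-3})$ slots in total. All scheduled sets are feasible, and Algorithm 2 needs only one forward scan and one backward scan. ∎

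## Appendix F: Proof of Theorem 3

*The utilities.* This step specializes the construction of [7], and we verify the properties that we need. Identify the agents with $\mathbb F_q^2$. For a polynomial $f$ of degree at most $h$, let $C_f=\{(x,f(x)):x\in\mathbb F_q\}$. Two distinct such sets share at most $h$ points. Put
$$
\tau=\lceil\sqrt{q/h}\,\rceil\ge2,\qquad b=2h\tau\le4\sqrt{qh}.
$$
Given a family $\mathcal B$ of these polynomials, define, for $\mathcal J\subseteq\mathcal B$,
$$
\phi(S,\mathcal J)=\Big|S\cup\bigcup_{f\in\mathcal J}C_f\Big|-(q-b)|\mathcal J|,\qquad
\rho(S)=\min\Big\{q,\ \min_{|\mathcal J|<\tau}\phi(S,\mathcal J)\Big\}.
$$
If $j=|\mathcal J|\le2\tau$, the intersection bound gives
$$
\phi(S,\mathcal J)\ge\phi(\emptyset,\mathcal J)\ge bj-h\tbinom j2\ge h\tau j. \tag{18}
$$
Thus, $\rho(\emptyset)=0$. Clearly, $\rho$ is nondecreasing and $\rho(S)\le|S|$.

To prove submodularity, take sets $S$ and $S'$. If either has value $q$, the submodular inequality follows from monotonicity and $\rho\le q$. Otherwise, let $\mathcal J$ and $\mathcal J'$ attain the two minima. Counting points gives
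$$
\rho(S)+\rho(S')\ge\phi(S\cup S',\mathcal J\cup\mathcal J')+\phi(S\cap S',\mathcal J\cap\mathcal J').
$$
The last term is at least $\rho(S\cap S')$. The preceding term is at least $\rho(S\cup S')$ by definition if $|\mathcal J\cup\mathcal J'|<\tau$. Otherwise, it is at least $h\tau^2\ge q\ge\rho(S\cup S')$ by (18). Hence, $U=\rho/q$ satisfies Assumption 1.

If $f\in\mathcal B$, then $\rho(C_f)\le\phi(C_f,\{f\})=b$. If $f\notin\mathcal B$, then $\phi(C_f,\mathcal J)\ge\phi(\emptyset,\mathcal J)+q-h|\mathcal J|\ge q$ whenever $|\mathcal J|<\tau$, so $\rho(C_f)=q$.

*The channel law.* Let $\mathcal P$ be the set of $q^h$ polynomials of degree at most $h$ with $f(0)=0$, and let $k=\lceil(q/h)^{1/4}\rceil$. In each slot, draw $f$ uniformly from $\mathcal P$. The agents in the disjoint sets $C_f,C_{f+1},\dots,C_{f+k-1}$ have cost $1/q$, and all others have infinite cost. The state has at most $q^h$ values, so $D_n\le\mathbb E[1/p(\theta_{<n})]\le q^h$ in every ordering.

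Before training, draw independent uniform labels $\iota_f\in\{0,\dots,k-1\}$ for $f\in\mathcal P$, and set
$$
\mathcal B=\{f+i:\ f\in\mathcal P,\ 0\le i<k,\ i\ne\iota_f\}.
$$
In state $f$, the set $C_{f+\iota_f}$ is feasible and has utility one. Thus, $\mathrm{OPT}=1$ for every choice of labels. By subadditivity, every finite-cost set $S$ satisfies
$$
U(S)\le\frac{(k-1)b}q+\frac{|S\cap C_{f+\iota_f}|}q. \tag{19}
$$

*Information gained in training.* Let $H$ consist of the learner's training randomness, the training states, and the feedback. The first two are independent of the labels, and each feedback has at most $q+1$ possible values. Since the labels are independent,
$$
\sum_{f\in\mathcal P}I(\iota_f;H)\le I\big((\iota_f)_{f\in\mathcal P};H\big)\le T\ln(q+1).
$$
Let $d_f(H)$ be the total variation distance between the posterior law of $\iota_f$ and the uniform law. For a new uniform $f$ and $T\le q^{h-1}$, the inequalities of Pinsker and Jensen give
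$$
\mathbb E[d_f(H)]\le\sqrt{\frac{\ln(q+1)}{2q}}\le q^{-1/4}.
$$

Given $(H,f)$, the scheduled set $S$ is independent of $\iota_f$. The numbers $t_i=\mathbb E\big[|S\cap C_{f+i}|\,\big|\,H,f\big]/q$ lie in $[0,1]$ and sum to $\mathbb E[c(S)\mid H,f]$. The last term of (19) therefore has conditional mean at most $\mathbb E[c(S)\mid H,f]/k+d_f(H)$. Since $\mathbb E[c(S)]\le1$, the value averaged over the labels is at most
$$
\frac{(k-1)b}q+\frac1k+q^{-1/4}\le(4+1+1)\,(h/q)^{1/4}.
$$
Some choice of labels therefore satisfies (8).

*The grid field.* Place the agents at $(x,y)\in\{0,\dots,q-1\}^2$, and let $\partial f(x)=f(x+1)-f(x)$. Give agent $(x,y)$ the state
$$
(\alpha,\beta,\gamma)_{x,y}=\big(f(x),\ \partial^yf(x),\ \partial^{y+1}f(x)\big)\in\mathbb F_q^3.
$$
This state determines the agent's cost. The configuration satisfies the edge constraints
$$
\alpha_{x,y+1}=\alpha_{x,y},\qquad\beta_{x,y+1}=\gamma_{x,y},\qquad\beta_{x+1,y}=\beta_{x,y}+\gamma_{x,y},
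$$
and the site constraints $\beta_{x,0}=\alpha_{x,0}$, $\alpha_{0,0}=0$, and $\gamma_{x,y}=0$ for $y\ge h$.

Any solution of these constraints is determined by $\beta_{0,1},\dots,\beta_{0,h}$, so there are at most $q^h$ solutions. The members of $\mathcal P$ give $q^h$ distinct solutions, because $h<q$. The law is therefore uniform on the solutions, and it is a grid Markov field with $m=q^3$. The network state is still a function of $f$, so the preceding argument applies unchanged. ∎

## Appendix G: Proofs of Corollaries 1 and 2

*Corollary 1.* In part 1, order the agents along the line. The shadowing vector $X$ is Gauss–Markov, so $I(X_{<n};X_{\ge n})=I(X_{n-1};X_n)$. Part 3 of Proposition 1 gives
$$
D\le\frac1{1-e^{-2d/d_c}}\le1+\frac{d_c}{2d},
$$
and Theorem 1 applies.

In part 2, divide the grid into strips of $\ell$ rows, with the last strip possibly narrower. Treat the odd strips and the even strips as two separate networks, as Assumption 2 permits. Order each network strip by strip, and column by column within a strip. At any cut, at most $\ell(\ell+1)$ later agents lie within distance $\ell$ of an earlier agent. Part 2 of Proposition 1 gives $D\le m^{\ell(\ell+1)}$. Apply Theorem 1 to both networks, and serve one of them uniformly at random. By subadditivity, their optima sum to at least $\mathrm{OPT}$, which proves the claim. ∎

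*Corollary 2.* Order the grid row by row. Every edge across the cut before agent $n$ has its earlier endpoint among the preceding $q$ agents. Given the states of these agents, the two sides are conditionally independent. Thus, $D\le m^q\le q^{3q}$ by Proposition 1, and Theorem 1 gives $\log T^*=O(q\log q)$.

For the lower bound, choose $\kappa>0$ with $6\kappa^{1/4}<\alpha-\epsilon$. For large $q$, Theorem 3 with $h=\lfloor\kappa q\rfloor$ gives $T^*>q^{h-1}$. Hence, $\log T^*=\Omega(q\log q)$. ∎

## References

[1] N. Singh, W. Saad, and P. Adjakplé, "Information value-driven neurosymbolic scheduling for wireless physical AI inference," arXiv:2611.35533, 2026.

[2] N. Singh, W. Saad, and P. Adjakplé, "Information value-based communications for remote inference over wireless networks," arXiv:2611.36456, 2026.

[3] A. Compagnoni, A. Mishra, C. F. Chiasserini, E. M. Schiller, and P. Popovski, "Wireless evidence acquisition for multimodal inference constrained by temporal windows," arXiv:2609.31428, 2026.

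[4] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," in *Proc. NeurIPS*, 2008.

[5] G. Nie, Y. Y. Nadew, Y. Zhu, V. Aggarwal, and C. J. Quinn, "A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback," arXiv:2301.13326, 2023.

[6] D. P. Foster and A. Rakhlin, "On submodular contextual bandits," arXiv:2112.02165, 2021.

[7] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: Learnability, structure, and optimization," *SIAM J. Comput.*, 2018, arXiv:1008.2159.

[8] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, 2012.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

[10] V. Livanos, K. Patton, and S. Singla, "Improved mechanisms and prophet inequalities for graphical dependencies," arXiv:2406.05077, 2024.

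[11] Z. Gao, E. Gergatsouli, K. Patton, and S. Singla, "Online combinatorial optimization with graphical dependencies," arXiv:2507.16031, 2025.

[12] S. Tang, "Price of dependence: Stochastic submodular maximization with dependent items," arXiv:1905.09719, 2019.

[13] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[14] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," in *Proc. APPROX/RANDOM*, 2019.

[15] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, 2018.

[16] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[17] A. Kuhnle, "Quick streaming algorithms for maximization of monotone submodular functions in linear time," arXiv:2009.04979, 2020.

[18] M. M. Wolf, F. Verstraete, M. B. Hastings, and J. I. Cirac, "Area laws in quantum systems: Mutual information and correlations," *Phys. Rev. Lett.*, 2008.

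[19] M. Gudmundson, "Correlation model for shadow fading in mobile radio systems," *Electron. Lett.*, 1991.

[20] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[21] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.
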